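# A FOLK THEOREM FOR STOCHASTIC DIFFERENTIAL GAMES WITH FRACTIONAL NOISE AND HIDDEN ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonzero-sum stochastic differential games are considered in which the players observe the state but not each other's actions. Strategies are pure, action sets are compact, the drift is a function of the state plus a function of the actions, and the noise is an additive fractional Brownian motion. For Hurst parameter $H>1/2$ it is shown that, by prescribing extreme actions on a set of times of arbitrarily small measure, the players can detect every unilateral change of the drift without error. This yields a characterization of all Nash equilibrium pay-offs (limits of $\varepsilon$-equilibrium pay-offs) on a fixed finite horizon. The only constraints are individual rationality and the absence of gains that leave the drift unchanged. The characterization holds for two players, and for $N$ players who control separate coordinates or share a monotone scalar state. Under identifiability and smoothness assumptions, strictly individually rational play is approximated by exact equilibria. For $H\le 1/2$ the characterization fails: in the prisoner's dilemma only the static equilibrium pay-off remains. Among continuous Gaussian noises with stationary increments, error-free detection and the folk theorem for repeated games hold on every horizon if and only if the noise has no Brownian component on any interval.

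**1. Introduction.** The equilibria of stochastic differential games are well studied when the noise is Brownian, but much less so when it has memory. We consider a game of $N\ge2$ players whose state $X_t\in\mathbb R^d$ follows

$$dX_t=\big(b(t,X_t)+m(t,u^1_t,\dots,u^N_t)\big)dt+dB_t,\qquad X_0=x_0. \tag{1.1}$$

The components of $B$ are independent fractional Brownian motions (fBm) with Hurst parameter $H$. Player $i$ chooses $u^i$ to maximize

$$J_i=E\left\{\int_0^T f_i(t,X_t,u_t)\,dt+K_i(X_T)\right\}. \tag{1.2}$$

The players observe $X$. They observe neither the noise nor the actions of their opponents.

Bayraktar and Poor [2] proposed games with fractional noise, $H>1/2$, as a model of large investors who move a price that is also moved by many small, inert ones. They computed equilibria of a linear game with power utilities and controls adapted to the noise. Recent work on games with memory includes maximum principles [8] and open-loop linear-quadratic models [5]. Investors in such a market see the price and not each other's orders. We therefore ask for the whole set of equilibrium pay-offs under state observation, and for the way it depends on $H$.

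For Brownian noise the answer depends strongly on what is observed. If the controls are observed, Buckdahn, Cardaliaguet and Rainer [4] proved a folk theorem for two players under the Isaacs condition: the equilibrium pay-offs are those of the individually rational controls. If only the state is observed, every bounded deviation leads to an equivalent law, and incentive constraints must hold at each instant. See Sannikov [15] for repeated games and Qiao and Zhang [13] for differential games. These constraints can make cooperation impossible (Sannikov and Skrzypacz [16]). They can be relaxed when the actions affect the variance of the signal (Fudenberg and Levine [6]). In the Gaussian agency model with memory of Abi Jaber and Villeneuve [1], effort again acts through an equivalent change of measure.

One might expect fractional noise to hide the drift just as well, since adding a constant drift to an fBm gives an equivalent law on $[0,T]$ for every $H$. We show that for $H>1/2$ the players can prevent this. The results are as follows.

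- For $H>1/2$, Theorem 2.2 characterizes all equilibrium pay-offs of (1.1)–(1.2) in the manner of a folk theorem, although the actions are hidden. It covers two players, $N$ players with separate coordinates, and $N$ players with a monotone common state.
- In the same cases, Theorem 2.3 gives exact equilibria near any strictly individually rational plan. It assumes that every unilateral change of action changes the drift and that the $K_i$ have Lipschitz gradients.
- For $H\le1/2$, Theorem 2.5 shows that repeated games satisfying a dominance condition have a single equilibrium pay-off on every finite horizon.
- Theorem 5.2 identifies the cause. For continuous Gaussian noise with stationary increments, the only obstruction to the folk theorem for repeated games is a Brownian component.

The mechanism is that an fBm with $H>1/2$ can be recovered from its increments on a set of arbitrarily small measure. On such a set, which we call the audit set, the players are told to push the drift to one of its extremes. A deviation there can bias the recovered noise in only one direction. Comparing audits of opposite directions exposes every deviation of the drift, including those made off the audit set.

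Several ingredients have antecedents. Legros and Matthews [11] used rarely played extreme actions to expose deviations in a static partnership without noise. Deviations that leave the signal unchanged appear in Lehrer's work on repeated games [12], and periodic reviews in Radner's [14]. Lemma 3.3 is in the spirit of Menshov's correction theorems (see [10]), and Theorem 3.4 is related to sets of uniqueness for Sobolev spaces (see [9]). The proof of Theorem 2.5 bounds incentives by signal precision times pay-off variance, as in Sugaya and Wolitzky [17].

Unlike [2], we do not allow the volatility to be controlled, so no choice of stochastic integral is involved. Our solution concept is Nash equilibrium in pure strategies, and subgame perfection is not claimed.

Section 2 states the equilibrium theorems. Section 3 constructs the error-free test, which Section 4 uses to prove the results for $H>1/2$. Section 5 treats general Gaussian noise, including fBm with $H\le1/2$, and Section 6 concludes. The Appendix contains a prediction estimate and a version with finitely many observations.

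**2. Nash Equilibria in a Game of $N$ Players with Hidden Actions.** The action sets $U_i$ are compact metric spaces, and $U=U_1\times\dots\times U_N$ carries the maximum metric. The functions $b,m,f_i,K_i$ are continuous, $f_i$ and $K_i$ are bounded, and $b,f_i,K_i$ are Lipschitz in $x$, uniformly in the other variables. We write $(\mathcal F_t)$ for the filtration of $B$, and $C$ for constants that depend only on the data. A time is *dyadic* if it has the form $jT2^{-n}$ and lies in $[0,T)$.

Observing $X$ is equivalent to observing the *signal*

$$S_t=X_t-x_0-\int_0^t b(s,X_s)ds=\int_0^t m(s,u_s)ds+B_t. \tag{2.1}$$

At each of his decision times, a player looks at a path up to the present, and chooses his next decision time and his actions until then. Formally, a *rule* for player $i$ is a Borel map $\alpha(s,y)\in U_i$ of a time $s$ and a continuous path $y$, together with Borel dyadic times $0=\tau_0<\tau_1(y)<\dots$ that tend to $T$ for every $y$. We require that if $y'=y$ on $[0,\tau_k(y)]$, then $\tau_j(y')=\tau_j(y)$ for $j\le k+1$ and $\alpha(s,y')=\alpha(s,y)$ for $s<\tau_{k+1}(y)$.

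A *strategy* is a rule applied to the signal, and a *plan* is a rule applied to the noise. A *control* is any progressively measurable $U$-valued process. Every profile of strategies generates a unique control, called its outcome (Lemma 3.1).

DEFINITION 2.1. *A profile of strategies $\alpha$ is an $\varepsilon$-equilibrium if $J_i(\alpha_i',\alpha_{-i})\le J_i(\alpha)+\varepsilon$ for every $i$ and every strategy $\alpha_i'$. It is an exact equilibrium if this holds with $\varepsilon=0$. The set $\mathcal E$ of Nash equilibrium pay-offs consists of those $p\in\mathbb R^N$ such that, for every $\varepsilon>0$, some $\varepsilon$-equilibrium $\alpha$ has $|J(\alpha)-p|\le\varepsilon$.*

This is the notion of equilibrium pay-off used in [4] and [13].

Since $B$ is not Markov, the level to which a player can be punished depends on the forecast of the noise. For $s\ge t$ write

$$B_s-B_t=\Theta_t(s)+R^t_s,\qquad \Theta_t(s)=E\{B_s-B_t\,|\,\mathcal F_t\}.$$

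Both terms are continuous in $s$, and $R^t$ is independent of $\mathcal F_t$. Let $t$ be dyadic, $x\in\mathbb R^d$, and $\theta$ a continuous path on $[t,T]$ with $\theta(t)=0$. The continuation game $\Gamma(t,x,\theta)$ has signal and state

$$\Sigma_s=\int_t^s m(r,u_r)dr+R^t_s,\qquad X_s=x+\int_t^s b(r,X_r)dr+\theta(s)+\Sigma_s. \tag{2.2}$$

Its strategies are rules on $[t,T]$ applied to $\Sigma$, and its pay-offs $J_i^{t,x,\theta}$ are given by (1.2) on $[t,T]$. The minmax value of player $i$ is

$$V_i(t,x,\theta)=\inf_{\beta_{-i}}\ \sup_{\beta_i}\ J_i^{t,x,\theta}(\beta_i,\beta_{-i}).$$

For a control $u$ with state $X^u$, let

$$Y_i^u(t)=E\left\{\int_t^T f_i(s,X^u_s,u_s)ds+K_i(X^u_T)\,\Big|\,\mathcal F_t\right\}.$$

The rate at which player $i$ can gain without changing the drift is

$$\gamma_i(t,x,a)=\max\big\{f_i(t,x,v,a_{-i})-f_i(t,x,a):\ v\in U_i,\ m(t,v,a_{-i})=m(t,a)\big\}.$$

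This function is nonnegative, bounded, and Lipschitz in $x$. It is upper semicontinuous and has a Borel maximizer by [3, Proposition 7.33], which also supplies the other Borel maximizers used below. It vanishes under the following identifiability condition.

**(I)** The map $v\mapsto m(t,v,a_{-i})$ is injective for all $i$, $t$ and $a_{-i}$.

Once a deviation has been detected, the players must know how to punish its author. We assume one of the following.

**(P1)** $N=2$.

**(P2)** The coordinates of $\mathbb R^d$ split into $N$ groups, and $m(t,a)=(m_1(t,a_1),\dots,m_N(t,a_N))$.

**(P3)** $d=1$, $m(t,a)=\sum_j m_j(t,a_j)$, $f_i=f_i(t,x,a_i)$, and $f_i$ and $K_i$ are nondecreasing in $x$.

Condition (P3) is the structure of the drift controls and pay-offs in [2].

THEOREM 2.2. *Let $H>1/2$ and assume (P1), (P2) or (P3). Then $p\in\mathcal E$ if and only if for every $\varepsilon>0$ there is a control $u$ with $|J(u)-p|\le\varepsilon$ such that, for every $i$,*

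$$E\left\{\big(V_i(t,X_t^u,\Theta_t)-Y_i^u(t)\big)^+\right\}\le\varepsilon\quad\text{for all dyadic } t, \tag{2.3}$$

$$E\int_0^T\gamma_i(t,X^u_t,u_t)\,dt\le\varepsilon. \tag{2.4}$$

Under (I), only the individual rationality condition (2.3) remains.

THEOREM 2.3. *Let $H>1/2$. Assume (I) and one of (P1)–(P3), and let each $K_i$ have a Lipschitz gradient. Let $u$ be a profile of plans such that, for some $c>0$,*

$$Y_i^u(t)\ge V_i(t,X_t^u,\Theta_t)+c\,(T-t)\quad\text{a.s., for all $i$ and all dyadic } t. \tag{2.5}$$

*Then for every $\varepsilon>0$ there is an exact equilibrium whose outcome a.s. equals $u$ outside a deterministic set of times of measure at most $\varepsilon$.*

We call the game a *repeated game* if $m$ and the $f_i$ depend only on $a$, and $K_i=0$.

COROLLARY 2.4. *Let $H>1/2$ and assume (I).*

*(a) In a repeated game satisfying (P1) or (P2),*

$$\mathcal E=\big\{Tp:\ p\in\operatorname{conv}f(U),\ \ p_i\ge\min_{a_{-i}}\max_{a_i}f_i(a)\ \text{ for all } i\big\}.$$

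*(b) Under (P3), $\mathcal E$ is not empty.*

The restriction on $H$ is sharp.

THEOREM 2.5. *Let $H\le1/2$. Consider a repeated game in which $m$ and the $f_i$ are Lipschitz and, for some $a^*\in U$ and $c>0$,*

$$\sum_{i=1}^N\big(f_i(a_i^*,a_{-i})-f_i(a)\big)\ge c\operatorname{dist}(a,a^*)^2\quad\text{for all } a\in U. \tag{2.6}$$

*Then $\mathcal E=\{Tf(a^*)\}$ for every $T$.*

Condition (2.6) holds in every finite game with strictly dominant actions. An example is the *partnership game*, an $N$-person prisoner's dilemma:

$$d=1,\quad U_i=\{0,1\},\quad m(a)=\sum_j a_j,\quad f_i(a)=\lambda\sum_j a_j-a_i,\qquad \tfrac1N<\lambda<1. \tag{2.7}$$

For $H\le1/2$ it has $\mathcal E=\{0\}$. For $H>1/2$ and every $N$, Theorem 5.2 shows that exact equilibria come arbitrarily close to full cooperation.

**3. Detection of Deviations.** We start with the relation between strategies and plans. It holds for any continuous noise, and also in the continuation games.

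LEMMA 3.1. *Let each player use either a strategy or a plan. Then (2.1) defines a Borel bijection between noise paths and signal paths. This bijection and its inverse are nonanticipating, and the outcome is a profile of plans. In particular, given the strategies of his opponents, a player can generate the same outcomes with plans as with strategies.*

*Proof:* Suppose that both paths are known up to a decision time of some player. This determines the next such time and all actions until then. Equation (2.1) then determines either path from the other up to that time.

These times cannot accumulate before $T$. Otherwise, since $m$ is bounded, both paths would extend continuously to $[0,T]$, and along the extension some player's decision times would not tend to $T$. For the last assertion, compose the player's rule with the bijection or its inverse. $\square$

In the next three statements, the components of $B$ are independent copies of a continuous centered Gaussian process $Z$ with stationary increments and $Z_0=0$. For a step function $g$ let

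$$q(g)=E\Big\{\Big(\int g\,dZ\Big)^2\Big\}.$$

Then $q^{1/2}$ is a translation invariant seminorm.

DEFINITION 3.2. *$Z$ has a Brownian component on $[0,\tau]$ if there is $\sigma>0$ such that $q(g)\ge\sigma^2\|g\|_2^2$ for all step functions $g$ supported in $[0,\tau]$.*

The inequality says that $E\{Z_sZ_t\}-\sigma^2\min(s,t)$ is a covariance on $[0,\tau]$. Equivalently, $Z$ has there the law of $\sigma W+Z'$, where $W$ is a Brownian motion and $Z'$ is an independent Gaussian process. An fBm with $H>1/2$ has no Brownian component on any interval, because $q(1_{[0,h)})/h=h^{2H-1}\to0$ as $h\to0$.

LEMMA 3.3. *Suppose that $Z$ has no Brownian component on any interval $[0,\tau]$. For every bounded interval $I\subset[0,\infty)$ and every $\varepsilon>0$ there is a step function $g$ supported in $I$ with*

$$q(g-1_I)\le\varepsilon\qquad\text{and}\qquad\int|g|^{1/2}dt\le\varepsilon.$$

*Proof:* We have $|1+y|^{1/2}=1+y/2-y^2/8+O(|y|^3)$, uniformly in $y\in\mathbb R$. So there is $c_0\in(0,1)$ such that $\rho_0:=E|1+c_0\chi|^{1/2}<1$ for a standard normal $\chi$. Fix $\rho\in(\rho_0,1)$. We first prove the lemma with its second inequality replaced by $\int|g|^{1/2}\le\rho|I|$.

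Let $I=[s_0,s_1)$, and let $\tau,\zeta>0$ be small. By hypothesis there is a step function $\varphi$ supported in $[0,\tau)$ with $\|\varphi\|_2=1$ and $q(\varphi)<\zeta^2$. Since $Z$ is continuous in $L^2$, we may assume that $\varphi$ is constant on the intervals $[jh,(j+1)h)$, where $\tau/h$ is an integer. With independent standard normal variables $\chi_j$, put

$$G(t)=c_0\sqrt h\sum_j\chi_j\,\varphi(t-s_0-jh),$$

where the sum is over the $j\ge0$ with $s_0+jh+\tau\le s_1$.

The variable $G(t)$ is centered Gaussian. Its variance is at most $c_0^2$, with equality for $t\in[s_0+\tau,s_1-\tau)$. Translation invariance gives $Eq(G)\le\zeta^2|I|$. Hence, for small $\tau$ and $\zeta$,

$$E\left\{\int_I|1+G|^{1/2}dt+\frac{q(G)}{\zeta}\right\}\le\rho_0|I|+4\tau+\zeta|I|\le\rho|I|.$$

Some realization $g=1_I+G$ therefore has $\int|g|^{1/2}\le\rho|I|$ and $q(g-1_I)\le\zeta|I|$.

Now take any step function and apply this on each interval where it is a nonzero constant. The integral $\int|g|^{1/2}$ is multiplied by at most $\rho$, the support does not grow, and the change in the seminorm $q^{1/2}$ is as small as we wish. Finitely many repetitions, starting from $1_I$, prove the lemma. $\square$

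The next theorem is the error-free test. Here $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

THEOREM 3.4. *Suppose that $Z$ has no Brownian component on any interval $[0,\tau]$. Let $I\subset[0,\infty)$ be a compact interval and $\eta>0$. There are a Borel function $\ell:I\to\{0,\pm e_1,\dots,\pm e_d\}$ and a Borel linear subspace $\mathcal C\subset C(I;\mathbb R)$ containing the constants, with the following properties.*

*(i) The set $\{\ell\ne0\}$ has measure at most $\eta|I|$.*

*(ii) $Z|_I\in\mathcal C$ almost surely.*

*(iii) Let $\delta:I\to\mathbb R^d$ be bounded and measurable, with $\langle\ell,\delta\rangle\le0$ a.e. If a primitive of the coordinate $\delta^r$ belongs to $\mathcal C$, then $\delta^r=0$ a.e.*

*Proof:* Consider the triples $(L,r,\varsigma)$, where $L\subset I$ is an interval with rational endpoints, $1\le r\le d$ and $\varsigma=\pm1$. List them as $(L_n,r_n,\varsigma_n)$, $n\ge1$, so that each appears infinitely often. By Lemma 3.3 we can choose, one after another, step functions $g_n$ supported in $L_n$ with

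$$q(g_n-1_{L_n})\le2^{-n},\qquad\int|g_n|^{1/2}\le\eta_n:=\frac{2^{-n}\eta|I|}{1+\sum_{j<n}\|g_j\|_\infty}.$$

Let $O_n=\{|g_n|>1\}$ and $A_n=O_n\setminus\bigcup_{j>n}O_j$. Then $|O_n|\le\eta_n$, the sets $A_n$ are disjoint, and

$$\int_{I\setminus A_n}|g_n|\le\eta_n+\|g_n\|_\infty\sum_{j>n}\eta_j\le2^{1-n}\eta|I|. \tag{3.1}$$

Define $\ell=\varsigma_n\operatorname{sgn}(g_n)\,e_{r_n}$ on $A_n$, and $\ell=0$ outside these sets. Put

$$\mathcal C=\Big\{y:\ \lim_{n\to\infty}\int(g_n-1_{L_n})\,dy=0\Big\}.$$

The integrals here are finite sums of increments of $y$, so $\mathcal C$ is a Borel linear subspace. Property (i) is clear, and (ii) follows from $\sum_nq(g_n-1_{L_n})<\infty$.

For (iii), fix $L$ and $\varsigma$, and let $n\to\infty$ along the indices of the triple $(L,r,\varsigma)$. On $A_n$ we have $\varsigma g_n\delta^r=|g_n|\langle\ell,\delta\rangle\le0$. By (3.1),

$$\varsigma\int_L\delta^r dt=\lim_n\ \varsigma\int g_n\delta^r dt\le0.$$

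This holds for both signs and every $L$, so $\delta^r=0$ a.e. $\square$

*Remark*: Property (iii) is deterministic, so it applies to deviations that depend on the noise in any way.

A player who has just deviated knows the noise, while his opponents do not. The last lemma shows that for fBm this advantage is small if the deviation is brief. It is proved in the Appendix.

LEMMA 3.5. *Let $B$ be an fBm with $H>1/2$, and let $0<t<T$. The forecast has a version $\Theta_t=\Theta_t[B]$, with $\Theta_t[\cdot]$ a Borel function of the path on $[0,t]$, for which the following holds almost surely. For every $\Delta\le t$ and every bounded measurable $\delta$ supported in $[t-\Delta,t]$, the path*

$$\pi_\delta=\Theta_t\Big[B+\int_0^\cdot\delta\,ds\Big]-\Theta_t[B]$$

*depends only on $\delta$. Both $\|\pi_\delta\|_\infty$ and the total variation distance between the laws of $R^t$ and $R^t-\pi_\delta$ are at most $C\|\delta\|_\infty\Delta^{1-H}$.*

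**4. Proofs of Theorems 2.2 and 2.3.** We first record two properties of the minmax values. In (2.2), the actions generated by a profile do not depend on $(x,\theta)$. Gronwall's inequality therefore gives

$$|J_i^{t,x,\theta}(\beta)-J_i^{t,x',\theta'}(\beta)|\le C\big(|x-x'|+\|\theta-\theta'\|_\infty\big), \tag{4.1}$$

and the same bound holds for $V_i$. The space of pairs $(x,\theta)$ is separable. For any given accuracy, we can thus select nearly optimal threats $\beta_{-i}$ that are constant on the cells of a countable Borel partition of this space.

Under (P3), let $\underline a_j(t)$ be a Borel minimizer of $m_j(t,\cdot)$. For a fixed plan of player $i$, the comparison theorem for scalar differential equations shows that the state is pathwise smallest when his opponents play $\underline a_{-i}$. By Lemma 3.1,

$$V_i(t,x,\theta)=\sup_{\beta_i}J_i^{t,x,\theta}(\beta_i,\underline a_{-i}). \tag{4.2}$$

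So the single profile $\underline a$ is an optimal threat against every player.

Now fix a profile of plans $u$, a number $\eta>0$, and deterministic dyadic review times $0=t_0<t_1<\dots$ tending to $T$. Let $I_k=[t_{k-1},t_k]$ and $\Delta_k=|I_k|$. Theorem 3.4, applied on each $I_k$, gives a function $\ell$ on $[0,T)$ and subspaces $\mathcal C_k$. Let $a(t)\in U$ be a Borel maximizer of $\langle\ell(t),m(t,\cdot)\rangle$. The *audited plan* is

$$\hat u_t=\begin{cases}a(t),&\ell(t)\ne0,\\ u_t,&\ell(t)=0.\end{cases}$$

We denote its state by $\hat X$. Note that $\|\hat X-X^u\|_\infty\le C\eta$.

PROPOSITION 4.1. *Let $H>1/2$ and assume (P1), (P2) or (P3). There is a profile of strategies whose outcome is a.s. $\hat u$, and from which player $i$ can gain at most*

$$E\int_0^T\gamma_i(t,\hat X_t,\hat u_t)dt+E\sup_{k\ge1}\Big(V_i(t_k,\hat X_{t_k},\Theta_{t_k})-Y_i^{\hat u}(t_k)+C\Delta_k^{1-H}\Big)^+. \tag{4.3}$$

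*The constant $C$ does not depend on $u$, $\eta$ or the review times.*

*Proof: Step 1. The strategies.* From the signal, every player computes the noise $\tilde B$ that would have produced it under the audited plan:

$$\tilde B_t=S_t-\int_0^t m(s,\hat u_s(\tilde B))\,ds.$$

By Lemma 3.1, $\tilde B$ is a nonanticipating Borel function of $S$. Say that coordinate $r$ fails review $k$ if $\tilde B^r|_{I_k}\notin\mathcal C_k$. Let $\kappa\le\infty$ be the first review that some coordinate fails.

Until $t_\kappa$, player $j$ plays $\hat u^j(\tilde B)$. If $\kappa=k<\infty$, the players put

$$\tilde\theta=\Theta_{t_k}[\tilde B],\qquad\Sigma_s=S_s-S_{t_k}-\tilde\theta(s).$$

They then apply to $\Sigma$ the selected $\Delta_k$-optimal threat in $\Gamma(t_k,X_{t_k},\tilde\theta)$. Under (P1), each player directs it against the other. Under (P2), it is directed against the owner of the first failing coordinate, who himself plays a fixed action. Under (P3), the players use $\underline a$. These prescriptions are rules applied to $S$.

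The true noise passes all reviews almost surely, and we work on this event. If nobody deviates, then $\tilde B=B$, $\kappa=\infty$, and the outcome is $\hat u$.

*Step 2. Detection.* Let player $i$ use another strategy, with resulting actions $v_s$. Up to time $t_\kappa$,

$$\tilde B=B+\int_0^\cdot\delta\,ds,\qquad\delta_s=m\big(s,v_s,\hat u_s^{-i}(\tilde B)\big)-m\big(s,\hat u_s(\tilde B)\big).$$

The function $\delta$ is bounded, and $\langle\ell,\delta\rangle\le0$ by the choice of $a(t)$. Each $\mathcal C_k$ is linear, so Theorem 3.4 shows that coordinate $r$ passes review $k\le\kappa$ if and only if $\delta^r=0$ a.e. on $I_k$. In particular, under (P2) only coordinates of player $i$ can fail. In all three cases, therefore, the opponents' threat is directed against $i$.

It also follows that $\delta=0$ a.e. on $[0,t_{\kappa-1}]$, and on $[0,T]$ if $\kappa=\infty$. On this interval $\tilde B=B$ and $X=\hat X$, and the actions of player $i$ leave the drift unchanged. His gain in running pay-off there is at most $\int_0^T\gamma_i(t,\hat X_t,\hat u_t)dt$. If $\kappa=\infty$, his terminal pay-off is unchanged.

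*Step 3. Punishment.* Condition on $\mathcal F_{t_k}$, on the event $\{\kappa=k\}\in\mathcal F_{t_k}$. The gain in running pay-off on $I_k$ is at most $C\Delta_k$, and $|X_{t_k}-\hat X_{t_k}|\le C\Delta_k$.

On $[0,t_k]$ the function $\delta$ is supported in $I_k$, so Lemma 3.5 gives $\tilde\theta=\Theta_{t_k}+\pi_\delta$. After $t_k$, the pair $(\Sigma,X)$ thus solves (2.2) for $\Gamma(t_k,X_{t_k},\tilde\theta)$, with $R^{t_k}$ replaced by $R^{t_k}-\pi_\delta$. Given the past, $\pi_\delta$ is deterministic and the deviator's strategy is a rule applied to $\Sigma$.

The realized pay-off is a bounded Borel function of the noise. By Lemma 3.5 and (4.1), the deviator's expected continuation pay-off is at most

$$V_i(t_k,X_{t_k},\tilde\theta)+\Delta_k+C\Delta_k^{1-H}\le V_i(t_k,\hat X_{t_k},\Theta_{t_k})+C\Delta_k^{1-H}.$$

Without the deviation it would have been $Y_i^{\hat u}(t_k)$. Summing over the disjoint events $\{\kappa=k\}$ gives (4.3). $\square$

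*Proof of Theorem 2.2, sufficiency.* Let $u$ satisfy the stated conditions for a small $\varepsilon$. It is a limit in $dt\otimes P$-measure of profiles of plans. To see this, first approximate $u$ by a control with finitely many values. Then, on each interval of a fine dyadic grid, use the value that was taken longest on the preceding interval.

Along this approximation the states converge uniformly in probability, and the quantities in (2.3) converge uniformly in $t$. By upper semicontinuity and Fatou's lemma, the upper limit of the left side of (2.4) is at most $\varepsilon$. We may therefore assume that $u$ is a profile of plans, with $2\varepsilon$ in place of $\varepsilon$.

Choose $n$ with $\sqrt\varepsilon\le2^{-n}<2\sqrt\varepsilon$. Take $t_k=kT2^{-n}$ for $k<2^n$, followed by any dyadic times increasing to $T$, and take $\eta=\varepsilon$. The audited plan satisfies the conditions of the theorem with $C\varepsilon$ in place of $\varepsilon$.

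For a given state at time $t$ and a given noise path, any two action paths give pay-offs on $[t,T]$ that differ by at most $C(T-t)$. Hence $V_i-Y_i^{\hat u}\le C2^{-n}$ at the times $t_k$ with $k\ge2^n$. At the remaining review times we bound the supremum in (4.3) by a sum. It follows that (4.3) is at most

$$C\big(\varepsilon+2^n\varepsilon+2^{-n(1-H)}\big)\le C\varepsilon^{(1-H)/2}.$$

Since $|J(\hat u)-p|\le C\varepsilon$, we conclude that $p\in\mathcal E$.

*Necessity.* We show that the outcome $u$ of any $\varepsilon$-equilibrium $\alpha$ satisfies (2.3) and (2.4).

Let $\lfloor s\rfloor$ be the last point of a uniform dyadic grid not exceeding $s$. Player $i$ can play, at each time $s$, the maximizer in $\gamma_i(s,X_{\lfloor s\rfloor},\alpha(s,S))$. This is a strategy. It changes neither the drift nor, consequently, the state and the actions of the others. It gains at least

$$E\int_0^T\gamma_i(s,X_s,u_s)ds-C\,E\int_0^T|X_s-X_{\lfloor s\rfloor}|ds.$$

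Letting the mesh tend to zero gives (2.4).

Next fix a dyadic $t$ and $\rho>0$, and write $V=V_i(t,X_t,\Theta_t)$. Given the past $\omega=B|_{[0,t]}$, the strategies $\alpha_{-i}$ induce strategies $\beta^\omega_{-i}$ in $\Gamma(t,X_t,\Theta_t)$, which are jointly Borel in $\omega$ and their arguments. By the definition of $V_i$ and Lemma 3.1, some plan of player $i$ earns more than $V-\rho$ against $\beta_{-i}^\omega$. We must choose this plan measurably in $\omega$.

Switch the plan to a fixed action at the first decision time whose successor is not a multiple of $T2^{-n}$. This time tends to $T$ as $n\to\infty$. So for large $n$ the modified plan still earns more than $V-\rho$, and it makes all its decisions on the grid of mesh $T2^{-n}$.

Let $\mathcal W_n$ be the set of plans on this grid, modulo $ds\otimes P$-null sets, with convergence in measure. It is a finite product of spaces $L^0(\,\cdot\,;U_i)$ and is therefore Polish. Its elements have jointly Borel representatives: approximate each one at a geometric rate from a fixed countable dense set, and take the pointwise limit where it exists. The expected pay-off is consequently a Borel function of $(\omega,v)$, $v\in\bigsqcup_n\mathcal W_n$.

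By the Jankov–von Neumann theorem [3, Proposition 7.49], a Borel subset of a product of Polish spaces with nonempty sections has a universally measurable selector. After a change on a null set, we obtain a Borel map $\omega\mapsto v^\omega$ such that $v^\omega$ earns more than $V-\rho$ for almost every $\omega$.

Let player $i$ follow $u^i$, except that on the event $\{V-\rho>Y_i^u(t)\}$ he switches at time $t$ to $v^\omega(R^t)$. This is a plan, so by Lemma 3.1 he can implement it with a strategy. It gains at least $E\{(V-\rho-Y_i^u(t))^+\}$, which is therefore at most $\varepsilon$. Letting $\rho\to0$ gives (2.3). $\square$

*Proof of Theorem 2.3.* Choose the review times so that $C\Delta_k^{1-H}\le c(T-t_k)/2$ for all $k$, with $C$ as in (4.3). Since $\gamma_i=0$, it suffices to show that for small $\eta$ the audited plan satisfies (2.5) at the review times, with $c/2$ in place of $c$.

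Fix $t=t_k$ and condition on $\mathcal F_t$. Put $x=X_t^u$ and $\hat x=\hat X_t$, so that $|\hat x-x|\le C\eta$. For a given future noise path, let $G(x,w)$ be the realized pay-off of player $i$ on $[t,T]$ from the state $x$ under the action path $w$. Let $X_T^{x,w}$ be the corresponding terminal state, and put $D(w)=G(\hat x,w)-G(x,w)$. By Gronwall's inequality,

$$D(w)=K_i(X_T^{x,w}+\hat x-x)-K_i(X_T^{x,w})+O(\eta(T-t)).$$

Also $|X_T^{x,w}-X_T^{x,w'}|\le C(T-t)$. Since $\nabla K_i$ is Lipschitz,

$$|D(w)-D(w')|\le C\eta(T-t)\quad\text{for all } w,w'.$$

Let $\bar D=E\{D(w^0)|\mathcal F_t\}$ for one fixed constant path $w^0$. The actions in (2.2) do not depend on the initial state, so

$$V_i(t,\hat x,\Theta_t)\le V_i(t,x,\Theta_t)+\bar D+C\eta(T-t).$$

On $[t,T]$ the plans $u$ and $\hat u$ differ on a set of measure at most $\eta(T-t)$. Hence

$$Y_i^{\hat u}(t)=E\{G(x,\hat u)+D(\hat u)\,|\,\mathcal F_t\}\ge Y_i^u(t)+\bar D-C\eta(T-t).$$

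Subtracting, we see that the audited plan has margin at least $(c-C\eta)(T-t)$. For small $\eta$, the bound (4.3) is therefore zero. $\square$

*Proof of Corollary 2.4.* (a) Let $\underline p_i=\min_{a_{-i}}\max_{a_i}f_i(a)$. A constant threat holds player $i$ to $(T-t)\underline p_i$. Against any $\beta_{-i}$, he obtains at least this amount by playing a Borel best reply to $\beta_{-i}(s,\Sigma)$. So $V_i=(T-t)\underline p_i$. Condition (2.3) at $t=0$ gives one inclusion. For the other, write $p$ as a finite convex combination of points $f(a)$, and use a deterministic control that cycles rapidly through these profiles in the right proportions.

(b) Let $t_k=kT2^{-n}$, and put $V_i(T,x,\cdot)=K_i(x)$. At time $t_k$, let each player choose a plan that is $4^{-n}$-optimal in (4.2) at $(t_k,X_{t_k},\Theta_{t_k})$, and follow it until $t_{k+1}$. By (4.1) the choice can be made measurably. Call the resulting control $u$, and write $V_i[t]=V_i(t,X_t^u,\Theta_t)$.

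The actual state is at least the state that would result if the opponents played $\underline a_{-i}$, and $f_i$ and $V_i$ are nondecreasing in $x$. Given $\mathcal F_{t_{k+1}}$, the unused part of the chosen plan is admissible in (4.2) at time $t_{k+1}$. Hence

$$V_i[t_k]\le4^{-n}+E\Big\{\int_{t_k}^{t_{k+1}}f_i(s,X_s^u,u_s^i)ds+V_i[t_{k+1}]\,\Big|\,\mathcal F_{t_k}\Big\}.$$

Summing gives $V_i[t_k]\le Y_i^u(t_k)+2^{-n}$. For dyadic $t\in(t_k,t_{k+1})$, the same conditioning and (4.1) give

$$V_i[t]\le E\{V_i[t_{k+1}]\,|\,\mathcal F_t\}+C2^{-n}\le Y_i^u(t)+C2^{-n}.$$

By Theorem 2.2, every limit point of $J(u)$ as $n\to\infty$ belongs to $\mathcal E$. $\square$

**5. Extension to Gaussian Processes with Stationary Increments.** We now let the components of $B$ be independent copies of a general process $Z$ as in Section 3. We first show what a Brownian component does.

PROPOSITION 5.1. *If $Z$ has a Brownian component on $[0,T]$, then $\mathcal E=\{Tf(a^*)\}$ in every repeated game with Lipschitz $m$ and $f_i$ that satisfies (2.6).*

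*Proof:* Taking $a=(v,a^*_{-i})$ in (2.6) shows that $a^*$ is a static equilibrium, so $Tf(a^*)\in\mathcal E$. Conversely, let $u$ be the outcome of an $\varepsilon$-equilibrium, and put

$$D(t)=E\int_t^T\operatorname{dist}(u_s,a^*)^2ds.$$

It suffices to bound $D(0)$ by a quantity that tends to zero with $\varepsilon$.

Realize the noise as $B=\sigma W+B'$, and use the filtration generated by $W$ and the whole path of $B'$. Fix a dyadic $t$ and $t'=t+\tau\le T$. Let $\Lambda$ be the stochastic exponential of $\int\vartheta\,dW$, where

$$\vartheta_s=\sigma^{-1}1_{\{s\ge t\}}\big(m(a_i^*,u_s^{-i})-m(u_s)\big).$$

Under $\Lambda_T\,dP$, the process $W-\int\vartheta\,ds$ is a Brownian motion independent of $B'$, and the law of $B'$ is unchanged. By Lemma 3.1, $S$ then has the law that results when player $i$ switches to $a_i^*$ at time $t$.

Let $F$ and $F'$ be the integrals of $f_i(a_i^*,u_s^{-i})-f_i(a^*)$ over $[t,t']$ and $[t',T]$. The equilibrium property gives

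$$E\int_t^T\big(f_i(a_i^*,u_s^{-i})-f_i(u_s)\big)ds\le\varepsilon+E\{(1-\Lambda_{t'})F\}+E\{(1-\Lambda_T)F'\}. \tag{5.1}$$

By the Lipschitz assumption and the boundedness of $\vartheta$,

$$|F|\le C\tau,\qquad EF^2\le C\tau D(t),\qquad EF'^2\le CD(t'),\qquad E\Lambda_T^2\le C.$$

With $y=\Lambda_{t'}^{1/2}-1$, we have $|1-\Lambda_{t'}|\le2|y|+y^2$ and

$$Ey^2=2E\{1-\Lambda_{t'}^{1/2}\}\le-E\log\Lambda_{t'}=\tfrac12E\int_t^{t'}|\vartheta_s|^2ds\le CD(t).$$

Sum (5.1) over $i$, and use (2.6) and the Cauchy–Schwarz inequality. This gives

$$cD(t)\le N\varepsilon+C(\sqrt\tau+\tau)D(t)+C\sqrt{D(t+\tau)}.$$

Fix $\tau=T2^{-n}$, independently of $\varepsilon$, so that $C(\sqrt\tau+\tau)\le c/2$. Then $D(t)\le C\varepsilon+C\sqrt{D(t+\tau)}$. Starting from $D(T)=0$ and iterating $2^n$ times gives the required bound. $\square$

*Proof of Theorem 2.5.* For fBm, with $\hat g(\xi)=\int e^{-i\xi t}g(t)dt$,

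$$q(g)=C_H\int_{\mathbb R}|\hat g(\xi)|^2|\xi|^{1-2H}d\xi. \tag{5.2}$$

If $g$ is supported in $[0,T]$, then $|\hat g|^2\le T\|g\|_2^2$. At least half of $\int|\hat g|^2=2\pi\|g\|_2^2$ therefore comes from $|\xi|\ge\pi/(2T)$. For $H\le1/2$ the weight in (5.2) is bounded below on that set, so Proposition 5.1 applies. $\square$

THEOREM 5.2. *Let $Z$ be a continuous centered Gaussian process with stationary increments and $Z_0=0$. The following are equivalent.*

*(a) $Z$ has no Brownian component on any interval $[0,\tau]$.*

*(b) The conclusion of Theorem 3.4 holds for all $d$, $I$ and $\eta$.*

*(c) The following holds for every $T$, every $N$ and every repeated game satisfying (I). If $p\in\operatorname{conv}f(U)$ and $a^*\in U$ satisfy $p_i>\max_vf_i(v,a^*_{-i})$ for all $i$, then $Tp$ is a limit of pay-offs of exact equilibria.*

*(d) For every $T$, the partnership game (2.7) has a nonzero Nash equilibrium pay-off.*

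*Proof:* Theorem 3.4 states that (a) implies (b). Taking $a^*=0$ and $p=f(1,\dots,1)$ shows that (c) implies (d). By Proposition 5.1, (d) implies (a).

Assume (b). Take review times with $\Delta_k\le\eta(T-t_k)$, and a deterministic plan whose average pay-off on each $I_k$ is $p$. Use the strategies of Step 1 of Proposition 4.1, but let everyone play $a^*$ after a failed review. The detection argument in Step 2 uses only (b). Together with (I), it shows that a deviator's actions agree a.e. with the audited plan before $I_\kappa$. He gains nothing if $\kappa=\infty$. If $\kappa=k$, he gains at most

$$C\Delta_k+(T-t_k)\big(\max_vf_i(v,a_{-i}^*)-p_i+C\eta\big),$$

which is negative for all $k$ when $\eta$ is small. The profile is thus an exact equilibrium, and its pay-off is $Tp+O(\eta)$. This proves (c). $\square$

*Remark*: In (c) one may take $a^*$ to be a static Nash equilibrium, in which case the threat is itself an equilibrium. For $N=2$ one may take the pair of minmax actions. Note also that $B^H+\sigma W$, with $W$ an independent Brownian motion, violates (a) for every $\sigma>0$.

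**6. Conclusion.** For games of the form (1.1)–(1.2) with $H>1/2$, under any of (P1)–(P3), we have described all pure-strategy Nash equilibrium pay-offs when only the state is observed. The description has the form of a folk theorem because the players can monitor the drift without error at an arbitrarily small cost. For Gaussian noise with stationary increments, such monitoring is possible exactly when there is no Brownian component. In the market interpretation of [2], purely fractional noise with $H>1/2$ therefore permits collusion in games where Brownian noise rules it out.

We have not treated controlled volatility, drifts in which the state and the actions interact, or mixed strategies. For $N\ge3$ outside (P2) and (P3) we have no full characterization, since a deviation can be detected without its author being identified.

**7. Appendix.** *Proof of Lemma 3.5.* It suffices to treat $d=1$. Let $\nu=H-\frac12$. We use two known formulas. The first is the Molchan–Golosov representation (see [18, Section 5.1]): there is a Brownian motion $W$, with the same completed filtration as $B$, such that

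$$B_s=\int_0^sQ(s,y)dW_y,\qquad Q(s,y)=c_H\,y^{-\nu}\int_y^sz^\nu(z-y)^{\nu-1}dz.$$

In particular $R^t_s=\int_t^sQ(s,y)dW_y$. The second is the prediction formula of Gripenberg and Norros [7]:

$$\Theta_t(s)=\int_0^t\Psi(s,r)dB_r,\qquad\Psi(s,r)=\frac{\sin\pi\nu}{\pi}\,r^{-\nu}(t-r)^{-\nu}\int_t^s\frac{z^\nu(z-t)^\nu}{z-r}dz.$$

We have $\Psi(s,\cdot)\in L^2(0,t)$. Also $q(g)\le C\|g\|_2^2$ on $[0,T]$, because $|s|^{2H-2}$ is locally integrable. For rational $s$, choose step functions $\Psi_s^n$ within $2^{-n}$ of $\Psi(s,\cdot)$ in $L^2$. For a path $\omega$, define $\Theta_t[\omega]$ as the continuous path vanishing at $t$ whose values at rational $s$ are $\lim_n\int\Psi_s^n\,d\omega$. If there is no such path, put $\Theta_t[\omega]=0$. For $\omega=B$ the first alternative holds almost surely and gives the forecast. On this event, simultaneously for all bounded $\delta$,

$$\lim_n\int\Psi^n_s\,d\Big(B+\int_0^\cdot\delta\Big)=\Theta_t(s)+\int_0^t\Psi(s,r)\delta_r\,dr. \tag{7.1}$$

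For $r<t<z$, differentiating $((z-y)/(y-r))^\nu$ in $y$ gives

$$\int_t^z(z-y)^{\nu-1}(y-r)^{-1-\nu}dy=\frac{(z-t)^\nu}{\nu(z-r)(t-r)^\nu}.$$

By Fubini's theorem,

$$\Psi(s,r)=\int_t^sQ(s,y)\psi(y,r)dy,\qquad\psi(y,r)=\frac{\nu\sin\pi\nu}{\pi c_H}\Big(\frac yr\Big)^\nu(y-r)^{-1-\nu}.$$

Since $y^\nu\le r^\nu+(y-r)^\nu$,

$$\|\psi(\cdot,r)\|_{L^2(t,T)}\le C\big((t-r)^{-H}+r^{-\nu}(t-r)^{-1/2}\big).$$

Put $h(y)=\int_{t-\Delta}^t\psi(y,r)\delta_r\,dr$. Minkowski's inequality and the bound $r^{-\nu}\le(r-t+\Delta)^{-\nu}$ give $\|h\|_2\le C\|\delta\|_\infty\Delta^{1-H}$.

The last term of (7.1) is the continuous path $\int_t^sQ(s,y)h(y)dy$, which is therefore $\pi_\delta(s)$. By the Cauchy–Schwarz inequality, $\|\pi_\delta\|_\infty\le T^H\|h\|_2$. Finally, $R^t-\pi_\delta$ is obtained from $R^t$ by replacing $dW$ with $dW-h\,dy$. By the Cameron–Martin formula and Pinsker's inequality, the total variation distance between their laws is at most $\|h\|_2$. $\square$

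The exact equilibria above use the whole observed path. The next result shows that the effect is already present with finitely many observations.

PROPOSITION 7.1. *Let $H>1/2$ and $b=0$ in the game (2.7), and fix an integer $M\ge2$. For $n$ a power of two, there is an $O(n^{1/2-H}\log n)$-equilibrium that observes $X$ and changes actions only at multiples of $T/(nM)$. As $n\to\infty$, each player's pay-off tends to $T(1-1/M)(\lambda N-1)$.*

*Proof:* Divide $[0,T]$ into $n$ cycles of $M$ equal periods. Put $\bar u=1$ and $g=-1$ in the first $M-1$ periods of each cycle, and $\bar u=0$ and $g=M-1$ in the last. Let $z=n^{1/2-H}\log n$ and

$$L_k=\int_0^{kT/n}g\,(dX-N\bar u\,dt),\qquad\zeta_k=\int_0^{kT/n}g\,dB.$$

Everyone plays $\bar u$ until the end of the first cycle with $L_k>z$, and plays $0$ afterwards.

The primitive $G_k$ of $g1_{[0,kT/n)}$ is supported in $[0,T]$ and bounded by $T/n$. By (5.2) and Hölder's inequality,

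$$E\zeta_k^2\le C\|g\|_2^{3-2H}\|G_k\|_2^{2H-1}\le C_Mn^{1-2H}.$$

So $\max_k|\zeta_k|\le z$ outside an event of probability at most $2ne^{-c_M\log^2n}$. Off this event there is no false alarm.

If one player deviates, then until the alarm $L_k-\zeta_k$ is at least the time he has spent playing $0$ instead of $1$. Off the exceptional event, this time is therefore at most $2z+T/n$. Playing $1$ instead of $0$ only lowers his pay-off. After the alarm he earns at most $0$, which is no more than the schedule pays. Hence his expected gain is $O(z)$. $\square$
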